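# Faster Spectral Approximation of Polynomial Kernels by Implicit Signed Sketches

Claude

*Autonomous unpublished manuscript*

## Introduction

Iterative methods for kernel regression and kernel PCA use the $n\times n$ kernel matrix only through its products with vectors. For a dense data matrix $X\in\mathbb R^{d\times n}$ of high dimension, forming the kernel matrix is expensive, so one replaces it by a spectral approximation. Song, Woodruff, Yu and Zhang [18] compute a $(1\pm\epsilon)$ approximation of the degree-$q$ polynomial kernel in time $\widetilde O(nd+n^2(q/\epsilon)^2)$. The second term is the size of their sketch. We show that its factor $\epsilon^{-2}$ is unavoidable for an oblivious linear sketch that is written down, already for fixed $q$, once $d^q\ge n/\epsilon^2$.

A sketch does not have to be written down to be used. We give an oblivious linear sketch with the same spectral guarantee, for every $X$, that can be set up and multiplied by any vector in time

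$$(q/\epsilon)^{o(1)}\cdot\widetilde O\big(nd+n^2(q/\epsilon)^{4/3}\big)\qquad\text{when } q/\epsilon\le n^{3/4}.$$

For larger $q/\epsilon$, the second term becomes $n^{3/2}(q/\epsilon)^2$. The sketch is stored implicitly, its rows carry signs, and it is applied by fast rectangular matrix multiplication. The signs can be removed by a data-dependent step that costs as much as multiplying $n\times n$ matrices.

## Main Problem

For matrices $Y,Y'$ with $n$ columns, $Y\odot Y'$ is the matrix with columns $y_i\otimes y_i'$. Its Gram matrix is the entrywise product $Y^\top Y\circ Y'^\top Y'$. Write $X^{\otimes q}=X\odot\cdots\odot X$, with $q$ factors. The polynomial kernel matrix is

$$K=(X^{\otimes q})^\top X^{\otimes q}=(X^\top X)^{\circ q}.$$

We write $A\approx_\epsilon K$ for $(1-\epsilon)K\preceq A\preceq(1+\epsilon)K$. A *signed sketch* is a matrix $\Pi\in\mathbb R^{s\times d^q}$ together with a diagonal matrix $J$ whose diagonal entries are $\pm1$. Ordinary sketches have $J=I$.

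**Goal:** draw $(\Pi,J)$ independently of $X$ so that $Z=\Pi X^{\otimes q}$ satisfies $Z^\top JZ\approx_\epsilon K$, and multiply by $Z$ and $Z^\top$ quickly.

There is no ridge term and no assumption on the condition number. Time counts real arithmetic operations, and $\widetilde O$ hides factors polylogarithmic in $n,d,q,1/\epsilon,1/\delta$, where $\delta$ is the failure probability. The exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix is $\omega(a,b,c)$, and $\omega=\omega(1,1,1)$.

## Prior Works

Oblivious subspace embeddings for the polynomial kernel were introduced in [4]. Ahle et al. [1] made the dependence on $q$ polynomial, and [18], the work closest to ours, removed $q$ from the term $nd$. Other approaches include leverage score sampling [23, 24] and Khatri–Rao or tensor train sketches [5, 6]. For a full-rank kernel with no ridge term, all of these bounds require at least $n/\epsilon^2$ rows, and the sketched matrix is formed explicitly.

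One can also compute $K$ exactly. Following the bound $\omega\le9/4$ [13], it is now known that $\omega(1,k,1)\le1+k+1/(4k)$ for $k\ge1/2$ [3, 20]. This governs the cost of the exact computation when $d=n^k$. Our main theorem uses only the case $\omega(1,1/2,1)=2$.

Several of our ingredients come from other areas. Evaluating a grid of measurements by one matrix product is the idea of Valiant's algorithm for finding correlations [21]. Our weights form a sparse grid [17], as in multi-index Monte Carlo [8], and multilevel sampling was applied to matrix products in [25]. Sampling monochromatic tuples is taken from [14]. Cancelling a first-order error so that only a product of errors remains is the principle of doubly robust estimation [15].

## Our Result

The algorithm of [18] is repeated squaring. It compresses $X$, tensors the result with itself, compresses again, and so on. An error in the first step is raised to the power $q$, so the steps are run at accuracy $\epsilon/q$. This requires about $n(q/\epsilon)^2$ rows.

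Our algorithm also squares repeatedly, but with only about $q(n+q)/\epsilon$ rows. The symmetry of $x^{\otimes q}$ implies that this gives accuracy $\sqrt\epsilon$. We then subtract an estimate of the first-order error of each step, which leaves an error of order $\epsilon$. The result is a signed sum of $O(\log 2q)$ kernels, each coming from a tensor product of just three explicit matrices.

It remains to sketch a product of three matrices at accuracy $\theta\approx\epsilon/q$. We color the coordinates of each factor with $\widetilde O(n)$ colors and sample a sparse grid within each color. The sampled rows form boxes of volume $\widetilde O(\theta^{-2})$. A box is applied by one matrix product, at a cost per data point of about $\theta^{-4/3}$ plus its longest side.

**Theorem 1.** *Fix a constant $\gamma>0$. Let $q\in\mathbb N_+$, $\epsilon,\delta\in(0,1)$ and $r=q/\epsilon$. There is a distribution over signed sketches $(\Pi,J)$ with $s=\widetilde O(nr^2)$ rows, depending only on $n,d,q,\epsilon,\delta$, such that for every $X\in\mathbb R^{d\times n}$, with probability at least $1-\delta$,*

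$$(\Pi X^{\otimes q})^\top J\,(\Pi X^{\otimes q})\approx_\epsilon(X^{\otimes q})^\top X^{\otimes q}.$$

*A representation of $Z=\Pi X^{\otimes q}$ can be computed in time $\widetilde O(nd+n(n+q)r)$. Given this representation, any vector can be multiplied by $Z$, $Z^\top$ or $Z^\top JZ$ in time*

$$T=\widetilde O\Big(r^\gamma\big(nd+n^2r^{4/3}+n^{3/2}r^2\big)\Big).$$

The setup time is also bounded by $T$. The operator $Z^\top JZ$ is one fixed matrix, so the vectors may be chosen adaptively.

For example, take $q=3$, $d=n^{4/3}$ and $\epsilon=n^{-1/4}$. Our time is $n^{7/3+o(1)}$, almost linear in the input size. The bound of [18] is $n^{5/2}$, and the bound above for computing $K$ exactly exceeds $n^{2.52}$. There is no gain when $d\ge nr^2$, since [18] is then already nearly linear.

The improvement does not depend on the newest matrix multiplication bounds. For any $\alpha\in(0,1/2]$ with $\omega(1,\alpha,1)=2$, our proof gives the terms $n^2r^{2/(1+\alpha)}+n^{2-\alpha}r^2$. The earlier value $\alpha=0.321$ [22] gives $r^{1.52}$ in place of $r^{4/3}$.

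The next theorem shows that no explicit oblivious linear sketch can match our dependence on $\epsilon$. For $q=1$ and $J=I$, this bound is due to Nelson and Nguyen [11].

**Theorem 2.** *For every $q$ there is $c_q>0$ such that the following holds for $n\ge2$ and $\epsilon\le1/4$. Suppose a distribution over signed sketches with $s$ rows gives $Z^\top JZ\approx_\epsilon K$ with probability at least $1-c_q$ for every $X\in\mathbb R^{d\times n}$. Then $s\ge c_q\min\{n/\epsilon^2,d^q\}$.*

## Applications

We give three applications. In each, $T$ is as in Theorem 1 and the success probability is at least $1-\delta$.

**Removing the signs.** With one square factorization we obtain an ordinary real factor, which is still implicit but no longer oblivious. Since $\omega\le9/4$, the extra cost is almost linear in $nd$ when $d\ge n^{5/4}$.

**Theorem 3.** *In time $\widetilde O(T+n^{\omega+\gamma})$ one can compute a representation of a real matrix $Z'$, with at most $n$ rows, such that $Z'^\top Z'\approx_\epsilon K$. Multiplying a vector by $Z'$ or $Z'^\top$ takes time $\widetilde O(T)$.*

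**Kernel linear systems and ridge regression.** The same factorization serves as a preconditioner, as in [18]. Write $\|x\|_A^2=x^\top Ax$.

**Theorem 4.** *Let $\lambda\ge0$ be such that $K_\lambda=K+\lambda I$ is invertible, and let $x^*=K_\lambda^{-1}y$. In time $\widetilde O(T+n^{\omega+\gamma})$ one can compute $\widehat x$ with $\|\widehat x-x^*\|_{K_\lambda}\le\epsilon\|x^*\|_{K_\lambda}$.*

**Gaussian kernels.** Truncating the Taylor series transfers the result to $G_{ij}=\exp(-\|x_i-x_j\|_2^2/2)$, with a small additive error.

**Theorem 5.** *Suppose all columns of $X$ have norm at most $R$. Let $\beta\in(0,1)$ and $q=\lceil6R^2+\log_2(n/\beta)\rceil$. There is an operator $\widetilde G$ that can be set up and applied in time $\widetilde O(qT)$ and satisfies $(1-\epsilon)G-\beta I\preceq\widetilde G\preceq(1+\epsilon)G$.*

## Proofs

### Tools

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|Q\|_{L^p}=(\mathbb E\|Q\|^p)^{1/p}$. We use four known results.

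**(T1) Matrix tail bounds** [19]. For fixed $d_1\times d_2$ matrices $B_i$ and independent random signs $\sigma_i$, with probability at least $1-\delta$,

$$\Big\|\sum\sigma_iB_i\Big\|^2\le2\log\frac{d_1+d_2}{\delta}\cdot\max\Big\{\Big\|\sum B_iB_i^\top\Big\|,\Big\|\sum B_i^\top B_i\Big\|\Big\}.$$

For independent centered symmetric $n\times n$ matrices $Q_i$ with $\|Q_i\|\le b$ and $\|\sum\mathbb EQ_i^2\|\le v$, with probability at least $1-\delta$,

$$\Big\|\sum Q_i\Big\|=O\big(\sqrt{v\log(2n/\delta)}+b\log(2n/\delta)\big).$$

**(T2) Matrix moment bound** [7, Theorem A.1]. Let $Q_i$ be independent symmetric $n\times n$ matrices, with $Q_i$ distributed as $-Q_i$. For $p\ge2\log(3n)$,

$$\Big\|\sum Q_i\Big\|_{L^p}=O\Big(\sqrt p\,\Big\|\sum\mathbb EQ_i^2\Big\|^{1/2}+p\,\big\|\max_i\|Q_i\|\big\|_{L^p}\Big).$$

**(T3) Hypercontractivity** [12, Chapter 9]. A polynomial $f$ of degree at most $k$ in independent signs satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, this also holds when $f$ takes values in a Euclidean space.

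**(T4) Rectangular products.** Over the reals, $\omega(1,1/2,1)=2$ [3, Theorem 1.2; 20]. The function $\omega(a,b,c)$ is symmetric and convex [10].

For $B\succeq0$ and symmetric $E$, let $|E|_B$ be the least $\beta\ge0$ with $-\beta B\preceq E\preceq\beta B$. Then

$$|E\circ E'|_{B\circ B'}\le|E|_B\,|E'|_{B'}.\tag{1}$$

Indeed, $2(\beta\beta'B\circ B'\pm E\circ E')$ equals $(\beta B+E)\circ(\beta'B'\pm E')+(\beta B-E)\circ(\beta'B'\mp E')$, which is PSD by the Schur product theorem.

To *rotate* a matrix means to pad it with zero rows to a power of two, multiply its rows by independent signs, and apply the orthogonal Hadamard transform. This takes nearly linear time and preserves the Gram matrix.

Our random samples have sizes that are independent of $X$ and bounded with high probability. If a size bound fails, the algorithm returns the zero sketch, and we count this event in $\delta$.

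### Reduction to three factors

The first lemma is where the symmetry of $x^{\otimes q}$ enters.

**Lemma 6.** *Let $U$ have at most $n$ orthonormal columns in $(\mathbb R^D)^{\otimes m}\otimes\mathbb R^{D'}$, each invariant under permutations of the first $m$ tensor slots. Put $T_i=(e_i^\top\otimes I)U$ for $i\in[D]$. Then $\|\sum_iT_iT_i^\top\|\le1+n/m$.*

*Proof.* Fix a unit vector $y$. Let $L_j$ map $z\in\mathbb R^D$ to $z\otimes y$ with slots $1$ and $j$ exchanged, and put $L=\frac1m\sum_{j\le m}L_j$. By symmetry $U^\top L_j=U^\top L_1$, so

$$y^\top\Big(\sum_iT_iT_i^\top\Big)y=\|U^\top L_1\|_F^2=\|U^\top L\|_F^2.$$

This is at most the sum of the $n$ largest eigenvalues of

$$L^\top L=\frac1mI+\frac1{m^2}\sum_{j\ne k}L_j^\top L_k.$$

For $j\ne k$, the matrix $L_j^\top L_k$ is a product of two unfoldings of $y$, each of Frobenius norm one. Its nuclear norm is therefore at most one, and the sum of eigenvalues is at most $n/m+1$. ∎

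Let $F=Y\odot Y'$ be given by its factors. A single matrix $Y$ is regarded as $Y\odot\mathbf 1^\top$. The procedure $\mathsf{Sample}(F)$ rotates the two factors independently. It then keeps each of the $D$ rows of their product independently with probability $\pi=\min\{1,s_0/D\}$, and scales the kept rows by $\pi^{-1/2}$.

At most $2s_0$ rows are kept, except with probability $e^{-s_0/3}$. We generate their indices by geometric skips, so the time is nearly linear in the sizes of $Y$, $Y'$ and the output.

**Lemma 7.** *Let $\eta\le1/32$, and let $s_0$ be $q(n+q)/\eta^2$ times a sufficiently large polylogarithm of $nDq/\delta$. Let $B=F^\top F$, let $A$ be the Gram matrix of $\mathsf{Sample}(F)$, and put $\Delta=A-B$. Fix an integer $1\le c\le q$ and matrices $C\succeq0$ and $\Gamma\approx_\beta B^{\circ(c-1)}\circ C$. Put $G=B^{\circ c}\circ C$ and $G'=A^{\circ c}\circ C$. With probability at least $1-\delta$,*

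$$|\Delta|_B\le\eta,\qquad|G'-G|_G\le2\eta,\qquad|G'-G-c\,\Delta\circ\Gamma|_G\le32\eta^2+\beta\eta.$$

*Proof.* We may assume $\pi<1$, since otherwise $\Delta=0$. Let $f_1^\top,\dots,f_D^\top$ be the rows of the rotated product, so $B=\sum_i f_if_i^\top$.

*Step 1: flatness.* We claim that, with probability at least $1-\delta/2$, for all $i$ and all $1\le m\le q$,

$$f_if_i^\top\circ B^{\circ(m-1)}\preceq\frac{\lambda_m}DB^{\circ m},\qquad\lambda_m=O\big(\log^2(2nDq/\delta)\big)\Big(1+\frac nm\Big).\tag{2}$$

Let $U$ be an orthonormal basis of the column space of $F^{\otimes m}$. Put $T_{ab}=(e_a^\top\otimes e_b^\top\otimes I)U$, where $a$ and $b$ index the rows of $Y$ and $Y'$. The vector $f_i$ is distributed as $D^{-1/2}F^\top(\sigma\otimes\sigma')$ for independent sign vectors $\sigma,\sigma'$. The left side of (2) is then the Gram matrix of

$$D^{-1/2}\Big(\sum_{a,b}\sigma_a\sigma_b'T_{ab}\Big)U^\top F^{\otimes m}.$$

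So it suffices to bound the squared norm of the sum in parentheses by $\lambda_m$. All $T_{ab}$ have range in the column space of $F^{\otimes(m-1)}$, so we may regard them as having at most $n$ rows.

Put $S_a=\sum_b\sigma_b'T_{ab}$. Apply (T1) in $\sigma$ to $\sum_a\sigma_aS_a$. Then apply it in $\sigma'$ to the block row and the block column formed by the $S_a$. This loses two logarithmic factors and leaves the squared norms of four block arrangements of the $T_{ab}$:

- The single block column has squared norm at most one, since $\sum T_{ab}^\top T_{ab}=I$.
- The single block row has squared norm at most $1+n/m$, by Lemma 6 for the $m$ slots belonging to $F$.
- The array with block rows $a$ and block columns $b$ obeys the same bound, by Lemma 6 for the $m$ slots belonging to $Y'$.
- The array with block rows $b$ and block columns $a$ obeys it too, by Lemma 6 for the $m$ slots belonging to $Y$.

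A union bound over $i$ and $m$ proves (2).

*Step 2: sampling.* Condition on rotations that satisfy (2). Fix $m\le q$, $C'\succeq0$, and a symmetric $E$ with $b=|E|_{B^{\circ(m-1)}\circ C'}<\infty$. We claim that, with probability at least $1-\delta/(4q)$,

$$|\Delta\circ E|_{B^{\circ m}\circ C'}\le\frac{b\eta}{\sqrt{qm}}.\tag{3}$$

Work on the range of $B^{\circ m}\circ C'$, and multiply on both sides by its inverse square root. Let $M_i$ and $R_i$ be the images of $f_if_i^\top\circ B^{\circ(m-1)}\circ C'$ and $f_if_i^\top\circ E$. By (2) and the Schur product theorem,

$$\sum M_i=I,\qquad\|M_i\|\le\lambda_m/D,\qquad-bM_i\preceq R_i\preceq bM_i.$$

Thus $R_i=M_i^{1/2}R_i'M_i^{1/2}$ with $\|R_i'\|\le b$, which gives $R_i^2\preceq b^2(\lambda_m/D)M_i$.

The image of $\Delta\circ E$ is $\sum(\xi_i/\pi-1)R_i$, where $\xi_i$ indicates that row $i$ is kept. Its summands have norm at most $b\lambda_m/s_0$, and its variance is at most $b^2\lambda_m/s_0$. Since $1+n/m\le(n+q)/m$, the second part of (T1) gives (3).

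*Step 3: powers.* Use (3) with $E=B^{\circ(m-1)}$ and $C'=\mathbf 1\mathbf 1^\top$ for all $m\le q$. The case $m=1$ gives $|\Delta|_B\le\eta$. Expand

$$G'-G=\sum_{j=1}^c\binom cj\Delta^{\circ j}\circ B^{\circ(c-j)}\circ C.$$

In $|\cdot|_G$, the term $j=1$ is at most $c\eta/\sqrt{qc}\le\eta$. For $j\ge2$ put $m=\lfloor c/j\rfloor\ge c/(2j)$ and write

$$\Delta^{\circ j}\circ B^{\circ(c-j)}=(\Delta\circ B^{\circ(m-1)})^{\circ j}\circ B^{\circ(c-jm)}.$$

By (1), the $j$-th term is at most $(ec/j)^j\big(\eta\sqrt{2j/(qc)}\big)^j\le(4\eta)^j$. These terms sum to at most $32\eta^2\le\eta$, which proves the second bound.

Finally, use (3) with $m=c$, $C'=C$ and $E=\Gamma-B^{\circ(c-1)}\circ C$. It shows that the term $j=1$ differs from $c\,\Delta\circ\Gamma$ by at most $\beta\eta$. ∎

**Lemma 8.** *In time $\widetilde O(nd+nq(n+q)/\epsilon)$ one can compute the factors of $O(\log2q)$ products $F_j=Y_{j1}\odot Y_{j2}\odot Y_{j3}$, each factor having at most $d+\widetilde O(q(n+q)/\epsilon)$ rows. Each $F_j$ equals $\Pi_jX^{\otimes q}$ for a random matrix $\Pi_j$ independent of $X$. There are integers $\kappa_j$, depending only on $q$, with $\sum|\kappa_j|\le5q$, such that with probability at least $1-\delta$,*

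$$F_j^\top F_j\preceq2K\ \text{ for all }j,\qquad\sum_j\kappa_jF_j^\top F_j\approx_{\epsilon/2}K.$$

*The computation also yields an explicit matrix $W$, with $\widetilde O(q(n+q)/\epsilon)$ rows, such that $W^\top W\approx_{1/8}K$ on the same event.*

*Proof.* Put $\ell=2\lfloor\log_2q\rfloor+2$ and $\eta=\sqrt\epsilon/(32\ell)$. Choose $s_0$ by Lemma 7, with failure probability $\delta/(4\ell^2)$ per call.

A *state* $(F,c,W)$, with $0\le c\le q$, has kernel $(F^\top F)^{\circ c}\circ W^\top W$. The procedure $\mathsf{Power}(F,c,W)$ repeats the following steps while $c>0$, and then returns $W$.

1. Set $Y\leftarrow\mathsf{Sample}(F)$.
2. If $c$ is odd, set $W\leftarrow\mathsf{Sample}(Y\odot W)$.
3. Set $F\leftarrow Y\odot Y$, stored by its factors, and $c\leftarrow\lfloor c/2\rfloor$.

There are at most $\ell$ calls to $\mathsf{Sample}$. The $i$-th call changes the current kernel from $G_{i-1}=B_i^{\circ c_i}\circ C_i$ to $G_i=A_i^{\circ c_i}\circ C_i$, as in Lemma 7. In step 1 we have $c_i=c$ and $C_i=W^\top W$. In step 2 we have $c_i=1$ and $C_i=(Y^\top Y)^{\circ(c-1)}$. Hence $G_i\approx_{2\eta}G_{i-1}$, and so

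$$G_i\approx_{4\ell\eta}G_0\quad\text{for all }i,\qquad4\ell\eta\le1/8.\tag{4}$$

Run $\mathsf{Power}(X,q,\mathbf 1^\top)$, so that $G_0=K$, and let $W$ be its output. For each call $i$ of this main run, $B_i^{\circ(c_i-1)}\circ C_i$ is the kernel of a state known before the call. In terms of the variables at that time, the state is $(F,c-1,W)$ in step 1 and $(Y,c-1,\mathbf 1^\top)$ in step 2. Run $\mathsf{Power}$ on it with fresh randomness, and let $\Gamma_i$ be the Gram matrix of the output.

By (4) for this side run, $\Gamma_i\approx_{4\ell\eta}B_i^{\circ(c_i-1)}\circ C_i$. Condition on the earlier calls and on $\Gamma_i$. Then Lemma 7 gives

$$\big|G_i-G_{i-1}-c_i(A_i-B_i)\circ\Gamma_i\big|_{G_{i-1}}\le36\ell\eta^2.$$

Summing over $i$ and using $G_{i-1}\preceq2K$, we find that

$$\widehat K=W^\top W+\sum_ic_i\,(B_i\circ\Gamma_i-A_i\circ\Gamma_i)$$

satisfies $|\widehat K-K|_K\le72\ell^2\eta^2\le\epsilon/2$.

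Each of $W^\top W$, $B_i\circ\Gamma_i$ and $A_i\circ\Gamma_i$ is the Gram matrix of a product of at most three explicit matrices. We fill missing factors with $\mathbf 1^\top$. Each of these Gram matrices is at most $(1+\eta)(9/8)^2K\preceq2K$. Induction on the binary expansion of $q$ gives $\sum c_i=2q$, so the coefficients have total absolute value $4q+1\le5q$.

Say that a matrix has degree $j$ if it equals $\Pi'X^{\otimes j}$ with $\Pi'$ independent of $X$. Degrees add under $\odot$ and are preserved by $\mathsf{Sample}$. Thus $\mathsf{Power}(F,c,W)$ has degree $c\deg F+\deg W$, and every product above has degree $q$.

There are at most $\ell+\ell^2$ calls to $\mathsf{Sample}$ in all, on factors with at most $\max\{d,2s_0\}$ rows. This gives the time and the probability. ∎

### Sketching three factors

Let $M_a$, for $a\in[D]^3$, be PSD matrices of order at most $n$ such that

$$\sum_aM_a=I,\qquad\operatorname{tr}M_a\le\mu/D^3.\tag{5}$$

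Fix a number $N$ of colors. For $1\le k\le D$, a *$k$-sample* is a family $(\xi_b)_{b\in[D]}$ of independent random vectors in $\mathbb R^N$ with these properties:

- Each $\xi_b$ has at most one nonzero coordinate.
- All coordinates $\xi_b(t)$ have the same distribution.
- $|\xi_b(t)|\le D/k$ and $\Pr[\xi_b(t)\ne0]\le k/D$.

Then $\mathbb E|\xi_b(t)|\le1$, and the entrywise absolute value of a $k$-sample is again a $k$-sample. The next lemma shows that, with enough colors, independent sampling errors multiply in operator norm.

**Lemma 9.** *Let $p\ge2\log(3nN)$ and $N\ge C_0p^4\mu$, where $C_0$ is a large absolute constant. Let $\emptyset\ne S\subseteq[3]$. For $i\in S$ let $\xi^i$ be a $k_i$-sample, with these samples independent, and put $k_S=\prod_{i\in S}k_i$. Then*

$$\mathcal E=\frac1N\sum_{t=1}^N\sum_{a\in[D]^3}\prod_{i\in S}\big(\xi^i_{a_i}(t)-\mathbb E\xi^i_{a_i}(t)\big)M_a\qquad\text{satisfies}\qquad\|\mathcal E\|_{L^p}\le k_S^{-1/2}.$$

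*Proof.* We use a self-bounding argument in the style of Rudelson [16]. Let $\Phi$ be the supremum of $\sqrt{k_S}\,\|\mathcal E\|_{L^p}$ over all choices of $S$, the $k_i$ and the samples. It is finite because all entries and all $k_i$ are bounded by $D$.

Fix one choice. Sum the $M_a$ over the indices outside $S$, so that now $a\in[D]^S$ and $\operatorname{tr}M_a\le\mu/D^{|S|}$. Given the other samples, $\mathcal E$ is a sum of independent centered terms, one for each vector $\xi^i_b$. Symmetrizing once for each $i\in S$ gives

$$\|\mathcal E\|_{L^p}\le8\Big\|\sum_tQ_t\Big\|_{L^p},\qquad Q_t=\sum_a\Big(\prod_{i\in S}\sigma^i_{a_i}\Big)R_{t,a},\qquad R_{t,a}=\frac1N\prod_{i\in S}\xi^i_{a_i}(t)\,M_a,$$

where the $\sigma^i_b$ are independent signs.

Condition on the samples and put $I_i(t)=\{b:\xi^i_b(t)\ne0\}$. For each $i$, these sets are disjoint as $t$ varies. Hence the $Q_t$ are independent, and each is distributed as its negative. Also $\|R_{t,a}\|_F\le\beta:=\mu/(Nk_S)$. We bound the two terms of (T2).

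For the variance term,

$$\sum_t\mathbb E_\sigma Q_t^2=\sum_{t,a}R_{t,a}^2\preceq\beta H,\qquad H=\frac1N\sum_{t,a}\prod_{i\in S}|\xi^i_{a_i}(t)|\,M_a.$$

Split each $|\xi^i_b(t)|$ into its mean, which is at most one, and its centered part. This writes $H$ as a combination of $I$ and at most seven matrices of the form $\mathcal E$, with coefficients in $[0,1]$. Therefore $\|H\|_{L^p}\le1+7\Phi$.

For the maximum term, (T3) gives

$$(\mathbb E_\sigma\|Q_t\|_F^p)^{1/p}\le p^{3/2}\beta\prod_{i\in S}|I_i(t)|^{1/2}.$$

The sizes $|I_i(t)|$, for $i\in S$, are independent binomials with means at most $k_i$. Their $L^p$ norms are $O(k_i+p)=O(pk_i)$. Since $N^{1/p}\le e$, we get $\|\max_t\|Q_t\|\|_{L^p}=O(p^3\beta\sqrt{k_S})$.

Apply (T2) conditionally and then take the $L^p$ norm over the samples. For large $C_0$,

$$\sqrt{k_S}\,\|\mathcal E\|_{L^p}\le O\Big(\sqrt{\frac{p\mu}N}\sqrt{1+7\Phi}+\frac{p^4\mu}N\Big)\le\frac{\sqrt{1+7\Phi}+1}8.$$

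The same bound therefore holds for $\Phi$. If $\Phi>1$, the right side is less than $\Phi/2$, a contradiction. ∎

Next we bound the cost of a *box*, which is the set of rows of $Y_1\odot Y_2\odot Y_3$ indexed by a product set $I_1\times I_2\times I_3$.

**Lemma 10.** *Let $\alpha\in(0,1/2]$ satisfy $\omega(1,\alpha,1)=2$, and fix $\gamma>0$. Consider a box with sides $k_1\ge k_2\ge k_3\ge1$ and volume at most $P$. The box, or its transpose, can be multiplied by a vector in time*

$$O\big(P^\gamma n\,(k_1+P^{1/(1+\alpha)}+P/n^\alpha)\big).$$

*Proof.* Let $A$ be the $k_1\times n$ factor, and form the $k_2k_3\times n$ product $B$ of the other two factors. This costs $O(nP^{2/3})$, which is within the bound.

Applying the box to $v$ means computing $A\operatorname{diag}(v)B^\top$. Applying its transpose to a vector, arranged as a $k_1\times k_2k_3$ matrix $V$, means taking the inner products of corresponding columns of $A$ and $VB$. Both tasks reduce to a matrix product with dimensions $a,b,n$ in some order, where $b\le a\le k_1+P^{2/3}$ and $ab\le P$.

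Put $u=\min\{n,P^{1/(1+\alpha)}\}$. By symmetry and convexity of $\omega$, a product with dimensions $x,y,u$ costs $O(u^{2+\gamma})$ whenever $u^\alpha\le x,y\le u$ and $xy=u^{1+\alpha}$. The constant is uniform, because we may round the exponents of $x$ and $y$ up to multiples of $\gamma/4$.

Let $y$ be the point of $[u^\alpha,u]$ nearest to $b$, and put $x=u^{1+\alpha}/y$. Cut the dimensions $a,b,n$ into pieces of lengths $\lceil x\rceil,\lceil y\rceil,\lceil u\rceil$.

If $b\le u^\alpha$, the first two dimensions give $O(1+a/u)$ tiles. Otherwise they give $O(b/y+ab/(xy))$ tiles. This is $O(P/u^{1+\alpha})$, since $b/y\le\max\{1,\sqrt P/u\}$ and $P\ge u^{1+\alpha}$. The last dimension gives $O(n/u)$ pieces. The total cost is $O(u^\gamma n(u+a+P/u^\alpha))$, as claimed. ∎

**Lemma 11.** *Fix $\gamma>0$ and let $\theta\in(0,1)$. Let $F=Y_1\odot Y_2\odot Y_3$, where each factor has at most $D_0$ rows. There is a random signed sketch $(S,J)$ with $\widetilde O(n/\theta^2)$ rows, independent of the entries of the factors, such that $(SF)^\top J(SF)\approx_\theta F^\top F$ with probability at least $1-\delta$. After setup time $\widetilde O(nD_0+n^2/\theta)$, a vector can be multiplied by $SF$ or its transpose in time*

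$$\widetilde O\big(\theta^{-\gamma}(nD_0+n^2\theta^{-4/3}+n^{3/2}\theta^{-2})\big).$$

*Here $\widetilde O$ also hides logarithms of $D_0$ and $1/\theta$.*

*Proof.* Let $p$ be a large constant times $\log(2nD_0/(\theta\delta))$, and put $\mu=e^2p^3n$. Let $N$ be the least power of two with $N\ge C_0p^4\mu$. Let $m$ be the least integer with $2^m\ge24/\theta$ and $D:=N2^m\ge D_0$. For a large enough constant in $p$, we have $p\ge2\log(3nN)$ and $5D^3e^{-p}\le\delta$.

*Flattening.* Pad the factors to $D$ rows and rotate them independently. Fix an orthonormal basis of the column space of the padded product, and let $u_a^\top$, for $a\in[D]^3$, be its rows after rotation. Each $u_a$ has degree three in the signs, and $\mathbb E\|u_a\|^2\le n/D^3$. By (T3) and Markov's inequality, $M_a=u_au_a^\top$ satisfies (5), except with probability $D^3e^{-p}$. Condition on such rotations.

*The weights.* For each $i\in[3]$ and $b\in[D]$, draw a color $h_i(b)\in[N]$ and a label $g_i(b)\in[2^m]$, uniformly and independently. For $0\le l\le m$ define

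$$I_i^l(t)=\{b:h_i(b)=t,\ g_i(b)\le2^l\},\qquad\chi^{i,l}_b(t)=\frac D{2^l}\mathbf 1[b\in I_i^l(t)].$$

Put $\psi^{i,0}=\chi^{i,0}$, and $\psi^{i,l}=\chi^{i,l}-\chi^{i,l-1}$ for $l\ge1$. The family $\chi^{i,l}$ is a $2^l$-sample with mean one. The value $\psi^{i,l}_b(t)$ is $\pm D/2^l$ on $I_i^l(t)$ and zero elsewhere. So $\psi^{i,l}$ is also a $2^l$-sample, with mean zero when $l\ge1$.

Choose an integer $L\ge0$ with $2^L=O(\theta^{-2}\log^4(2/\theta))$ and $4\sum_{j>L}(j+1)^22^{-j/2}\le\theta/6$. Define

$$w_a=\frac1N\sum_t\ \sum_{\substack{0\le l_1,l_2,l_3\le m\\l_1+l_2+l_3\le L}}\ \prod_{i=1}^3\psi^{i,l_i}_{a_i}(t).\tag{6}$$

Each summand of (6) is supported on the box $I_1^{l_1}(t)\times I_2^{l_2}(t)\times I_3^{l_3}(t)$. Let $SF$ list the rows of all these boxes of the rotated product, with repetitions. Scale each row by the square root of the absolute value of its contribution to $w_a$, and record the sign of that contribution in $J$. The spectral guarantee is then equivalent to $\|\sum_aw_aM_a-I\|\le\theta$.

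*The error from coloring.* Without the restriction $l_1+l_2+l_3\le L$, the sum (6) telescopes to

$$w_a^*=\frac1N\sum_t\prod_{i=1}^3\chi^{i,m}_{a_i}(t).$$

Expand each factor as $1+(\chi^{i,m}-1)$. The terms with exactly one centered factor vanish identically, because each $b$ has exactly one color and so $\sum_t\chi^{i,m}_b(t)=N$. Four terms have at least two centered factors. By Lemma 9,

$$\Big\|\sum_aw_a^*M_a-I\Big\|_{L^p}\le4\cdot2^{-m}\le\theta/6.$$

*The error from truncation.* Consider an omitted triple with $l_1+l_2+l_3=j>L$. At most two of its levels are zero. For these, write $\psi^{i,0}=1+(\psi^{i,0}-1)$. This gives at most four matrices as in Lemma 9, each with $k_S=2^j$. There are at most $(j+1)^2$ such triples, so

$$\Big\|\sum_a(w_a^*-w_a)M_a\Big\|_{L^p}\le4\sum_{j>L}(j+1)^22^{-j/2}\le\theta/6.$$

By Markov's inequality, the total error exceeds $\theta$ with probability at most $e^{-p}$.

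*The time.* The setup consists of the rotations, colors and labels. It costs $\widetilde O(nD)=\widetilde O(nD_0+n^2/\theta)$.

By the Chernoff bound, all $|I_i^l(t)|$ are $O(p2^l)$, except with probability $3De^{-p}$. There are at most $N(L+1)^3=\widetilde O(n)$ boxes. Each has volume at most $P=O(p^32^L)=\widetilde O(\theta^{-2})$, and its sides are $O(pD/N)$. This gives the number of rows. Summing Lemma 10 over the boxes, with $\alpha=1/2$ and with $\gamma/2$ in place of $\gamma$, gives the multiplication time. ∎

### Proofs of the theorems

*Proof of Theorem 1.* Apply Lemma 8. Then apply Lemma 11 to each $F_j$, with fresh randomness and $\theta=\epsilon/(20q)$, to obtain $(S_j,J_j)$. Divide the failure probability among these $O(\log2q)$ steps.

Let $\Pi$ be the stack of the matrices $\sqrt{|\kappa_j|}\,S_j\Pi_j$, and let $J$ have diagonal blocks $\operatorname{sign}(\kappa_j)J_j$. Both are independent of $X$, and

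$$|Z^\top JZ-K|_K\le\frac\epsilon2+\sum_j|\kappa_j|\cdot2\theta\le\epsilon.$$

The row count and the times follow by substituting $D_0=d+\widetilde O((n+q)r)$ and $1/\theta=20r$, and using $n(n+q)r\le n^2r+nr^2$. ∎

*Proof of Theorem 2.* Put $\rho=\frac9{16}81^{-q}$. Let $f$ be a polynomial of degree at most $2q$ in independent signs, with values in a Euclidean space. By (T3) with $p=4$ and the Paley–Zygmund inequality, $\Pr[\|f\|\ge\frac12\|f\|_{L^2}]\ge\rho$. Hence

$$\Pr[\|f\|>b]<\rho\quad\Longrightarrow\quad\|f\|_{L^2}\le2b.\tag{7}$$

Take $c_q\le\rho/3$, and draw the columns of $X$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By averaging, some fixed $(\Pi,J)$ succeeds with probability at least $1-\rho/3$ over $X$. Put $k(x,y)=(\Pi x^{\otimes q})^\top J\,\Pi y^{\otimes q}$ and $\widetilde K=Z^\top JZ$.

Success implies $|k(x_1,x_1)-1|\le\epsilon$. By (7), $\mathbb Ek(x,x)\ge1-2\epsilon\ge1/2$.

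Success also implies $\widetilde K-K=K^{1/2}EK^{1/2}$ with $\|E\|\le\epsilon$, and hence $\|\widetilde K-K\|_F\le\epsilon\|K\|_F$. For independent $x,y$ let $\nu=\mathbb E\langle x,y\rangle^{2q}\le(2q/d)^q$. Then $\mathbb E\|K\|_F^2\le n+n^2\nu$. Markov's inequality at level $\rho/3$, followed by (7), gives

$$n(n-1)\,\mathbb E\big(k(x,y)-\langle x,y\rangle^q\big)^2\le\mathbb E\|\widetilde K-K\|_F^2\le\frac{12\epsilon^2}\rho(n+n^2\nu).$$

Thus $\mathbb Ek(x,y)^2=O_q(\epsilon^2/n+d^{-q})$.

We finish with the standard rank argument (see [2]). The symmetric matrix $A=(k(x,y))$, indexed by the whole cube, has rank at most $s$, so $(\operatorname{tr}A)^2\le s\|A\|_F^2$. Therefore

$$1/4\le(\mathbb Ek(x,x))^2\le s\,\mathbb Ek(x,y)^2,$$

and the theorem follows for small enough $c_q$. ∎

*Proof of Theorems 3 and 4.* Use Theorem 1 to obtain $\widetilde K=Z^\top JZ\approx_{\epsilon/10}K$. Apply $\mathsf{Sample}$ to the matrix $W$ of Lemma 8, taking $q=1$ and $\eta=1/32$ in Lemma 7. The result has $\widetilde O(n)$ rows, and its Gram matrix $K_0$ satisfies $K_0\approx_{1/6}K$. We form $K_0$ in time $\widetilde O(n^{\omega+\gamma})$. Note that $\widetilde K\approx_{1/3}K_0$.

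For Theorem 3, find a maximal independent set $\mathcal I$ of columns of $K_0$ by fast elimination [9]. Compute $K_0[\mathcal I,\mathcal I]=LL^\top$ and $L^{-1}$ by recursive block Cholesky factorization. Put $R=L^{-1}K_0[\mathcal I,:]$. Let $Q$ equal $L^{-\top}$ on the rows $\mathcal I$ and zero elsewhere. These steps cost $O(n^{\omega+\gamma})$, and they give $R^\top R=K_0$ and $RQ=I$.

The matrix $M=Q^\top\widetilde KQ$ has spectrum in $[2/3,4/3]$. Since $\widetilde K$ and $R$ have the same null space, $R^\top MR=\widetilde K$. A Taylor polynomial $\phi$ of $\sqrt x$ at $1$, of degree $O(\log(2/\epsilon))$, satisfies $|\phi(x)^2-x|\le\epsilon x/2$ on this interval. Then $Z'=\phi(M)R$ satisfies $Z'^\top Z'\approx_{\epsilon/2}\widetilde K$, and hence $Z'^\top Z'\approx_\epsilon K$. Applying $Z'$ or $Z'^\top$ takes $O(\log(2/\epsilon))$ products with $\widetilde K$ and with explicit matrices of order at most $n$.

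For Theorem 4, the vector $\widetilde x=(\widetilde K+\lambda I)^{-1}y$ satisfies $\|\widetilde x-x^*\|_{K_\lambda}\le(\epsilon/9)\|x^*\|_{K_\lambda}$. Invert $K_0+\lambda I$ and, starting from zero, iterate

$$x\leftarrow x+(K_0+\lambda I)^{-1}\big(y-(\widetilde K+\lambda I)x\big).$$

Each step shrinks $\|x-\widetilde x\|_{K_0+\lambda I}$ by a factor of at least three. So $O(\log(2/\epsilon))$ steps suffice. ∎

*Proof of Theorem 5.* With $\Lambda=\operatorname{diag}(e^{-\|x_i\|_2^2/2})$ we have

$$G=\sum_{j\ge0}\frac1{j!}\Lambda(X^\top X)^{\circ j}\Lambda.$$

The terms with $j>q$ sum to a PSD matrix. Its diagonal entries are Poisson tail probabilities, each at most $(eR^2/q)^q\le2^{-q}\le\beta/n$. So its norm is at most $\beta$. Keep the rank-one term $j=0$ exactly, and apply Theorem 1 to each degree $1\le j\le q$ with failure probability $\delta/q$. ∎
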